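\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VC}{\mathrm{VCdim}}

\begin{document}

\title{Sharp radius-margin bounds for deep ReLU networks\\ with and without Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norm-based bounds suggest that each layer multiplies the capacity of a deep network by its squared Frobenius norm, and that Dropout lowers this factor. For bias-free networks of width $h$ with max-norm $A$, Sharma, Jayadeva and Soman state the factor $hA^2$, and the factor $phA^2$ under Dropout or Dropconnect with keep probability $p$. In this paper we find the true factors for ReLU networks, with matching upper and lower bounds. Without masks the factor is $hA^2-1$. For the mask-averaged network put $\Lambda=p^2hA^2$. As the width grows, the factor tends to $4\Lambda^3/27$ if $3/\sqrt[3]{4}<\Lambda\le 3/\sqrt2$, and to $(\Lambda+\sqrt{\Lambda^2-4})/2$ for larger $\Lambda$. The earlier bounds can thus be improved exponentially in the depth, and the comparison drawn from them can be reversed. There are architectures that cannot shatter two points, but shatter exponentially many once one percent of the neurons are dropped at random.
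\end{abstract}

\section{Introduction}

Deep networks are routinely trained with more parameters than samples \citep{lecun}, so counting parameters says little about their ability to generalize. For linear classifiers the radius-margin bound replaces the count by the product of the squared radius of the data and the squared norm of the weights \citep{vapnik}. For deep networks, the basic question is how a bound of this kind must grow with the depth.

\citet{bartlett} bounded the capacity of a network by the size of its weights. \citet{nts} gave bounds in terms of group norms and showed that their dependence on the width is necessary. \citet{grs} bounded the Rademacher complexity by the product of the Frobenius norms times the square root of the depth, and \citet{sellke} refined the depth factor. Lower bounds on the Rademacher complexity of the order of a product of norms appear in \citet{bft} and \citet{grs}. For width $h$ and incoming weight vectors of norm at most $A$, the upper bounds allow the number of points shattered with a margin to grow by a factor $hA^2$ per layer.

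Dropout \citep{dropout} and Dropconnect \citep{dropconnect} multiply neurons and weights, respectively, by Bernoulli masks. The resulting predictor is the average over the masks, which is either sampled \citep{gal} or approximated by scaling the weights \citep{baldi}. Capacity bounds that improve with the amount of dropping are stated by \citet{dropconnect}, \citet{gao} and \citet{arora}, while \citet{helmbold} show that Dropout can act very differently from weight decay. Our starting point is the work of \citet{sjs}. For bias-free networks with $P$ hidden layers, a $1$-Lipschitz activation and data of radius $R$, their Theorems 1--3 state that the margin VC dimension is at most
\begin{equation}\label{eq:source}
R^2A^2(hA^2)^P\quad\text{without masks},\qquad pR^2A^2(phA^2)^P\quad\text{with keep probability }p .
\end{equation}
They infer that depth adds capacity once $hA^2$ exceeds $1$, and that both kinds of masks remove capacity. Their argument holds the hidden weights fixed while the labels vary, and we do not rely on it.

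A separate line of work studies how a norm budget is shared between directions. In deep linear networks the cost of a map is a Schatten quasi-norm \citep{dai}. \citet{timor} and \citet{jacot} show that deep ReLU networks of small norm have layers of low effective rank, and the former pass a signed output through extra layers by means of two neurons. The idea that two directions compete for one Frobenius budget comes from these works, which do not determine the capacity.

Our contributions are the following. First, we show that the margin VC dimension of the unmasked ReLU class has order $(hA^2-1)^P$. Next, as our main result, we determine the growth rate under Dropout and Dropconnect in the limit of large width. It has two regimes, and it can exceed the unmasked rate. Finally, we determine the rate when only the input is masked, which gives a third answer. To our knowledge none of these rates was known, nor was it known that masks can raise a norm-constrained capacity exponentially in the depth.

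\section{Preliminaries}

Fix a width $h\ge2$, a max-norm $A>0$ and a radius $R>0$, and write $\lambda=hA^2$. A network with $P$ hidden layers has matrices $W_1\in\R^{h\times d}$, $W_2,\dots,W_P\in\R^{h\times h}$ and $W_{P+1}=v^\top\in\R^{1\times h}$. Every row has Euclidean norm at most $A$, so $\|W_k\|_F^2\le\lambda$. With $\sigma(z)=\max(0,z)$ and $0$--$1$ mask matrices $U_k$, the network computes
\begin{equation}\label{eq:net}
\phi_0=x,\qquad \phi_k=\sigma\big((U_k\odot W_k)\phi_{k-1}\big),\qquad f(x)=\E\big[(U_{P+1}\odot W_{P+1})\phi_P\big].
\end{equation}
Here $\odot$ is the entrywise product and the expectation is over the masks.

\medskip\noindent\textbf{Hypothesis classes}: The masks of different layers are independent. We consider four classes.
\begin{itemize}
\item $\F$ has no masks: all entries of all $U_k$ equal $1$.
\item $\F_{do}$ uses Dropout: each column of $U_k$ is constant, and the columns are independent Bernoulli$(p)$.
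\item $\F_{dc}$ uses Dropconnect: all entries are independent Bernoulli$(p)$.
\item $\F_{in}$ has a mask $U_1$ of either kind, and no other masks.
\end{itemize}
Throughout, $0<p<1$ and $\Lambda=p^2\lambda$.

\medskip\noindent\textbf{Margin VC dimension}: Points $x^1,\dots,x^m$ of norm at most $R$ are \emph{shattered} if for every $y\in\{-1,1\}^m$ the class contains an $f$ with $y_if(x^i)\ge1$ for all $i$. We write $\VC$ for the largest such $m$, over all input dimensions $d$. For $\F$ this is the notion of \citet{sjs}. For random networks their proofs take the expectation of the margin constraints over the masks, and we build that expectation into eq.~\eqref{eq:net}.

\medskip\noindent\textbf{Areas}: We use $\|\cdot\|$ for the Euclidean and operator norms, and $\hat z=z/\|z\|$. The area spanned by two vectors is $\|a\wedge b\|=(\sum_{i<j}(a_ib_j-a_jb_i)^2)^{1/2}$. If $s\ge t$ are the two largest singular values of $W$, then $\|Wa\wedge Wb\|\le st\|a\wedge b\|$. For $0<\eta\le\frac12$, the weighted AM--GM inequality gives
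\begin{equation}\label{eq:amgm}
s^{1-\eta}t^{\eta}\le\big(\kappa\,(s^2+t^2)\big)^{1/2},\qquad \kappa=\kappa(\eta)=\eta^\eta(1-\eta)^{1-\eta}.
\end{equation}
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on $P$, $m$, $d$ or the weights.

\section{Sharp radius-margin bounds}

We state the results here and prove them in the Appendix.

\begin{theorem}\label{th:1}
If $\lambda>2$, then $\VC(\F)\lesssim(\lambda-1)^P$. If in addition $h$ is even, then $\VC(\F)\gtrsim(\lambda-1)^P$ for all large $P$. If $\lambda<2$, then $\VC(\F)\le1$ for all large $P$.
\end{theorem}

Three remarks help to read this result.
\begin{enumerate}
\item For ReLU networks with $hA^2>2$, the first bound in eq.~\eqref{eq:source} can be improved by the factor $(1-1/(hA^2))^P$, and by no more than a constant beyond that.
\item A layer can multiply two numbers by $s$ and $t$ with $s^2+t^2=\lambda$. An optimal network amplifies a signal of size $m^{-1/2}$ and also carries a reference of constant size, which lets the output take both signs. The reference costs $t^2=1$ in every layer.
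\item It matters that the class has no biases, as in \citet{sjs}. With a free output threshold one nonnegative number suffices, and it can be amplified by $\sqrt\lambda$ per layer.
\end{enumerate}

\medskip\noindent\textbf{Growth under Dropout and Dropconnect}: For $\Lambda\ge2$ let $\mu(\Lambda)=(\Lambda+\sqrt{\Lambda^2-4})/2$, the larger root of $\mu+1/\mu=\Lambda$. Define the continuous function
\[
G(\Lambda)=\begin{cases}4\Lambda^3/27,& \Lambda\le 3/\sqrt2,\\[2pt] \mu(\Lambda),&\Lambda\ge3/\sqrt2.\end{cases}
\]
It exceeds $1$ exactly when $\Lambda>3/\sqrt[3]{4}\approx1.89$.

\begin{theorem}\label{th:2}
Fix $p$, $R$ and $\Lambda$, and for each width $h$ define $A$ by $p^2hA^2=\Lambda$. Let $\F'$ be $\F_{do}$ or $\F_{dc}$.
\begin{enumerate}
\item[(a)] If $\Lambda>3/\sqrt[3]4$ and $0<\zeta<1$, then for every sufficiently large $h$,
\[
(G(\Lambda)-\zeta)^P\le\VC(\F')\le(G(\Lambda)+\zeta)^P\qquad\text{for all large }P.
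\]
\item[(b)] If $\Lambda<3/\sqrt[3]4$, then for every sufficiently large $h$ we have $\VC(\F')\le1$ for all large $P$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Implications of the masked bound}: The following hold for large $h$ and then large $P$.
\begin{enumerate}
\item Since $G(\Lambda)<p^2hA^2<phA^2$, the second bound in eq.~\eqref{eq:source} can be improved exponentially, and $G(\Lambda)$ is the limit of such improvements. Dropout and Dropconnect do share the same limiting rate.
\item Masks can increase capacity. For $hA^2=3$ the unmasked class shatters $O(2^P)$ points. With $p=0.95$ the same architecture, under the same constraints, shatters at least $2.26^P$.
\item For $hA^2=1.95$ the unmasked class cannot shatter two points. With $p=0.99$ it shatters at least $1.03^P$.
\item Replacing each mask by its mean gives the class $\F$ with $\Lambda$ in place of $\lambda$. For $\Lambda>2$ we have $G(\Lambda)\ge\mu(\Lambda)>\Lambda-1$. So for every $p$, the mask average has exponentially more capacity than its weight-scaling approximation.
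\end{enumerate}

\subsection{Masking only the input}

A single mask already changes the growth rate, by an amount that does not depend on $p$.

\begin{theorem}\label{th:3}
If $\lambda>2$, then $\VC(\F_{in})\lesssim\mu(\lambda)^P$ for every $h$. For fixed $\lambda>2$, $0<\zeta<1$ and every sufficiently large $h$, also $\VC(\F_{in})\ge(\mu(\lambda)-\zeta)^P$ for all large $P$. If $\lambda<2$, then $\VC(\F_{in})\le1$ for all large $P$.
\end{theorem}

\noindent\textbf{Why a mask helps}: Take $s>1>t$ with $st=1$ and $s^2+t^2=\lambda$, so that $s^2=\mu(\lambda)$. For $k$ layers multiply a signal $X$ by $s$ and a reference $Y$ by $t$. Then replace $Y$ by $\sigma(Y-X)$, and run $k$ more layers with the two gains exchanged. The difference of the two channels is now
\[
\sigma(Y-s^{2k}X)-X .
\]
For $Y=1$ this is $1$ at $X=0$ and nearly $0$ at $X=s^{-2k}$. It detects a very small signal, but has almost no margin on the negative side. A mask that sometimes adds $Y$ to $X$ produces an output near $-1$, and averaging over this mask centers the two values. In the cubic regime of Theorem~\ref{th:2} it is better to amplify the reference first and let a mask in a hidden layer do the centering.

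\section{Conclusion}

We have determined how fast the margin VC dimension of bias-free, max-norm constrained ReLU networks grows with depth. The rate is $hA^2-1$ without masks. In the limit of large width it is $\mu(hA^2)$ with a masked input, and $G(p^2hA^2)$ with Dropout or Dropconnect throughout. Masks shrink the budget of each layer by $p^2$, but averaging over them lets the network use that budget more efficiently, and either effect can dominate. The exact masked rate at a fixed small width remains open, and there Dropout and Dropconnect may differ.

\appendix
\section*{Appendix}

Put $\rho=\sqrt\lambda R$, so that $\|\phi_1\|\le\rho$. The \emph{tail} of a network is the function $F:\R_+^h\to\R$ that maps a value of $\phi_1$ to the output, averaged over $U_2,\dots,U_{P+1}$. It is Lipschitz and positively homogeneous, and $f(x)=\E F(\phi_1)$. If two points are shattered, then some tail has
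\begin{equation}\label{eq:two}
F(a)\ge1\quad\text{and}\quad F(b)\le-1\quad\text{for some }a,b\in\R^h_+\text{ of norm at most }\rho .
\end{equation}

\subsection*{Proof of Theorem \ref{th:1}}

The first lemma applies to all four classes. It uses the dual Sudakov inequality \citep[Section 3.3]{lt}: for a seminorm $N$ on $\R^d$ and a standard Gaussian vector $g$, the Euclidean unit ball can be partitioned into at most $\exp(C_0(\E N(g))^2/\epsilon^2)$ sets of $N$-diameter at most $\epsilon$, where $C_0$ is an absolute constant.

\begin{lemma}\label{lem:pair}
There is $C=C(h,A,R)$ with the following property. If $m>CP^2$ points are shattered, then there are a tail $F$ and random vectors $a,b\in\R_+^h$ of norm at most $\rho$ such that
\[
\E F(a)\ge1,\qquad \E F(b)\le-\tfrac12,\qquad \E\|a-b\|^2\le C/m .
\]
For the class $\F$, the vectors $a$ and $b$ are deterministic.
\end{lemma}

\begin{proof}
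By Hoeffding's inequality, a greedy choice gives at least $e^{m/8}$ labelings that pairwise differ in at least $m/4$ places. Fix a network for each.

Suppose that the weights of two tails differ entrywise by at most $\epsilon_0$. Replacing one layer at a time shows that, for every mask, their outputs on the ball of radius $\rho$ differ by at most $Ph\epsilon_0\max(1,\lambda)^{P/2}\rho$. This is at most $\frac12$ for some $\epsilon_0=e^{-O(P)}$. A tail has at most $Ph^2$ weights, so the tails fall into $e^{O(P^2)}$ cells, within each of which they differ by at most $\frac12$ on that ball.

For the first layer let $N(w)^2=\frac1m\sum_i\E(w\cdot(u\odot x^i))^2$, where $u$ is distributed as a row of $U_1$. Then $\E N(g)\le R$. Apply the dual Sudakov inequality to each of the $h$ rows, with $\epsilon^2=16C_0hA^2R^2/m$. The matrices $W_1$ fall into at most $e^{m/16}$ cells, within each of which corresponding rows are $\epsilon$-close in $N$.

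If $C$ is large, two of the networks share both cells. Their first layers satisfy
\[
\frac1m\sum_i\E\|(U_1\odot(W_1-W_1'))x^i\|^2\le h\epsilon^2 .
\]
Hence the summand is at most $4h\epsilon^2$ at some $i$ where the two labelings differ. Name the networks so that the first has label $+1$ at $i$. Let $F$ be its tail, and let $a=\sigma((U_1\odot W_1)x^i)$ and $b=\sigma((U_1\odot W_1')x^i)$.
\end{proof}

Let $\Psi$ be a composition of $n$ maps $a\mapsto\sigma(W_ka)$. Write $J(x)=D_nW_n\cdots D_1W_1$, where the diagonal matrix $D_k$ indicates the neurons of layer $k$ whose input is positive at $x$. Then $\Psi(x)=J(x)x$. Along a segment with direction $\xi$, the derivative of $\Psi$ is $J(x)\xi$ at all but finitely many points.

A ReLU layer can enlarge an area by more than the product of the two largest singular values of its matrix. The next lemma shows that slope and area nevertheless draw on one budget.

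\begin{lemma}\label{lem:area}
If $\|W_k\|_F^2\le L$ for all $k$, then for $x,c\in\R_+^h$ and $0<\eta\le\frac12$,
\[
\|J(x)\|^{1-2\eta}\,\|\Psi(x)\wedge\Psi(c)\|^\eta\le(\kappa L)^{n/2}\,\|x\wedge c\|^\eta .
\]
\end{lemma}

\begin{proof}
Consider one layer $W$, with indicator matrix $D$ at $x$. We find $s,t\ge0$ such that
\[
s^2+t^2\le L,\qquad \|DW\|\le s,\qquad \|\sigma(Wx)\wedge\sigma(Wc)\|\le st\,\|x\wedge c\| .
\]
The lemma then follows by multiplying over the layers and using eq.~\eqref{eq:amgm}.

If $x$ and $c$ are linearly dependent, so are their images, and we take $s=\sqrt L$ and $t=0$. Otherwise rescale them so that $\|x\|=1$ and $c=\gamma x+e$, with $e$ a unit vector orthogonal to $x$. Here $\gamma=x\cdot c\ge0$. Put $\alpha=Wx$, $\alpha^+=\sigma(\alpha)$ and $\beta=We$. Obtain $V$ from $W$ by replacing row $j$ by $\beta_je^\top$ whenever $\alpha_j\le0$. Then
\[
\|V\|_F\le\|W\|_F,\qquad DV=DW,\qquad Vx=\alpha^+,\qquad Ve=\beta .
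\]
For all $i,j$ we have
\[
\big|\alpha_i^+\sigma(\gamma\alpha_j+\beta_j)-\alpha_j^+\sigma(\gamma\alpha_i+\beta_i)\big|\le|\alpha_i^+\beta_j-\alpha_j^+\beta_i| .
\]
Indeed, if $\alpha_i,\alpha_j>0$, move these factors inside $\sigma$ and use that $\sigma$ is $1$-Lipschitz. If $\alpha_i>0\ge\alpha_j$, use $\sigma(\gamma\alpha_j+\beta_j)\le|\beta_j|$, and argue symmetrically if $\alpha_j>0\ge\alpha_i$. If $\alpha_i,\alpha_j\le0$, both sides vanish. Thus $\|\sigma(Wx)\wedge\sigma(Wc)\|\le\|Vx\wedge Ve\|$, and we take for $s,t$ the two largest singular values of $V$.
\end{proof}

Outputs of opposite sign force a large area. If $z,y\in\R_+^h$, $\|v\|\le A$ and $v\cdot z>0>v\cdot y$, then
\begin{equation}\label{eq:sign}
|v\cdot z|\,|v\cdot y|\le A^2\|z\wedge y\| .
\end{equation}
To see this, note that $(v\cdot z)y-(v\cdot y)z$ has norm at most $A\|z\wedge y\|$. It is a sum of two nonnegative vectors, so its norm is at least $(v\cdot z)\|y\|\ge|v\cdot z||v\cdot y|/A$.

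\begin{lemma}\label{lem:steep}
Let $F=v\cdot\Psi$ be an unmasked tail, let $a,b\in\R_+^h$, and suppose $\Delta=|F(a)-F(b)|>0$. There is a point $x$ of the segment $[a,b]$ with $F(x)\neq0$ such that, for every $c\in\R^h_+$ with $F(c)F(x)<0$ and every $0<\eta<\frac12$,
\[
\Delta^{1-\eta}|F(c)|^\eta\le4A\,(\kappa\lambda)^{(P-1)/2}\,\|a-b\|^{1-2\eta}\,\|x\wedge c\|^\eta .
\]
\end{lemma}

\begin{proof}
Start at an endpoint where $|F|\ge\Delta/2$ and move along the segment until $F$ has first changed by $\Delta/4$. Some point $x$ on the way has $|F(x)|\ge\Delta/4$ and $A\|J(x)\|\|a-b\|\ge\Delta/4$. By eq.~\eqref{eq:sign}, $\|\Psi(x)\wedge\Psi(c)\|\ge\Delta|F(c)|/(4A^2)$. Insert both estimates in Lemma~\ref{lem:area}.
\end{proof}

\noindent\textbf{Upper bound}: Let $\lambda>2$ and $\eta=1/\lambda$, so that $\kappa\lambda=(\lambda-1)^{1-\eta}$. Suppose that $m>CP^2$ points are shattered, and take $F,a,b$ from Lemma~\ref{lem:pair}. In Lemma~\ref{lem:steep} we have $\Delta\ge\frac32$, and one of $a,b$ can serve as $c$. Then $|F(c)|\ge\frac12$ and $\|x\wedge c\|=\|(x-c)\wedge c\|\le\rho\|a-b\|$. Hence
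\[
1\lesssim(\lambda-1)^{(1-\eta)P/2}\,m^{-(1-\eta)/2},
\]
that is, $m\lesssim(\lambda-1)^P$. This also holds when $m\le CP^2$, because $\lambda-1>1$.

If two points are shattered, then eqs.~\eqref{eq:two} and \eqref{eq:sign} and Lemma~\ref{lem:area} with $\eta=\frac12$ give $A^{-2}\le(\lambda/2)^{P-1}\rho^2$. For $\lambda<2$ this fails once $P$ is large.

\medskip\noindent\textbf{Lower bound}: Let $h$ be even and $\lambda>2$. Let $e\in\R^h$ have all entries $h^{-1/2}$, and let $g$ have entries $\pm h^{-1/2}$ with sum zero. Define $t,s>0$ by $t^{P-1}=2/(A\rho)$ and $s^2=\lambda-t^2$. Then $t=1+O(1/P)$, and $s>t$ for large $P$. Put $\epsilon=(t/s)^{P-1}$ and $m=\lfloor\epsilon^{-2}\rfloor\gtrsim(\lambda-1)^P$.

With $e_0,\dots,e_m$ the standard basis of $\R^{m+1}$, take $x^i=R(e_0+e_i)/\sqrt2$. For a labeling $y$ set
\[
W_1=\sqrt{\lambda/2}\,\Big(e\,e_0^\top+\epsilon\, g\sum_iy_ie_i^\top\Big),\qquad W_2=\dots=W_P=t\,ee^\top+s\,gg^\top,\qquad v=Ag .
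\]
Every row has norm at most $A$. By induction $\phi_k(x^i)=\frac\rho2(t^{k-1}e+y_i\epsilon s^{k-1}g)$, since this vector is nonnegative for $k\le P$. Therefore $f(x^i)=y_iA\rho t^{P-1}/2=y_i$. \qed

\subsection*{Proof of Theorem \ref{th:2}: upper bound}

Lemma~\ref{lem:steep} does not apply to an averaged tail, whose two signs may come from different masks. We follow a potential of the tail backwards through the layers instead. The use of areas together with H\"older norms is borrowed from the theory of products of random matrices \citep{bl}.

Fix $0<\eta\le\frac13$ and put $\theta=(1-2\eta)/(1-\eta)\in[\frac12,1)$. Note that $\theta(1-\eta)=1-2\eta$ and $(1-\theta)(1-\eta)=\eta$. For a positively homogeneous Lipschitz function $F$ on $\R_+^h$ define
\[
H(F)=\sup_{a\ne b}\frac{|F(a)-F(b)|}{\|a-b\|^\theta},\qquad B_\pm(F)=\sup_a\,(\pm F(a)),
\]
where $a,b$ range over the nonnegative vectors of norm at most $1$. Let
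\[
B=\min(B_+,B_-),\qquad \Phi=H^{1-\eta}B^\eta .
\]
Taking $b=0$ shows $0\le B_\pm\le H$. By homogeneity, $|F(a)-F(b)|\le H\|a-b\|^\theta\max(\|a\|,\|b\|)^{1-\theta}$ for all $a,b\in\R^h_+$.

Define $H^*,B^*_\pm,B^*,\Phi^*$ in the same way with the larger norm $|a|_*=\sqrt h\,\|a\|_\infty$. Then $\Phi^*\le\Phi$. The max-norm constraint gives $|(U\odot W)a|_*\le\sqrt\lambda\|a\|$ for every mask. So one masked layer satisfies
\begin{equation}\label{eq:one}
\Phi\big(a\mapsto\E F(\sigma((U\odot W)a))\big)\le\sqrt\lambda\,\Phi^*(F).
\end{equation}

\begin{lemma}\label{lem:block}
For every $n\ge1$ there is $h_0=h_0(n,p,\Lambda,\eta)$ with the following property. Let $h\ge h_0$, let $\Psi^U$ be a composition of $n$ masked hidden layers, and let $\bar F=\E[F\circ\Psi^U]$. Then
\[
\Phi^*(\bar F)\le17\,(\kappa\Lambda)^{n/2}\,\Phi(F).
\]
\end{lemma}

\begin{proof}
We may assume $H(F)=1$. Write $B=B(F)$, $K=(\kappa\Lambda)^{n/2}$ and $Q=\{a\in\R^h_+:|a|_*\le1\}$. In this proof $O(\cdot)$ and $o(1)$ refer to $h\to\infty$ with $n,p,\Lambda,\eta$ fixed, and hence with $\lambda$ fixed. They are uniform in $F$, the weights and the points.

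Let $\Psi$ be the unmasked composition with matrices $pW_k$, for which $\|pW_k\|_F^2\le\Lambda$. Let $S$ be the product of the largest singular values of these matrices, and $T$ the product of the second largest. Put $M=S^\theta T^{1-\theta}$. By eq.~\eqref{eq:amgm},
\begin{equation}\label{eq:MS}
M^{1-\eta}S^\eta=S^{1-\eta}T^\eta\le K .
\end{equation}

\emph{Step 1: the noise is small.} Under both Dropout and Dropconnect, each row of a mask has independent entries. So for a fixed vector $y$,
\[
\E\|(U_k\odot W_k-pW_k)y\|^2=p(1-p)\sum_{i,j}(W_k)_{ij}^2\,y_j^2\le\lambda|y|_*^2/h .
\]
Fix $x\in Q$ and $\xi$ with $|\xi|_*\le1$, and let $D_k$ be the indicator matrices of $\Psi^U$ at $x$. Put
\[
J^U=D_n(U_n\odot W_n)\cdots D_1(U_1\odot W_1),\qquad \tilde J=D_n(pW_n)\cdots D_1(pW_1).
\]
In the computation of $\Psi^U(x)$ or $J^U\xi$, the vector entering layer $k$ is independent of $U_k$ and has $|\cdot|_*$-norm at most $\lambda^{(k-1)/2}$. Layer $k$ thus adds an error of mean square $O(1/h)$, and multiplies the norm of the earlier error by at most $\sqrt\Lambda$. Hence
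\begin{equation}\label{eq:noise}
\E\|\Psi^U(x)-\Psi(x)\|=O(h^{-1/2}),\qquad \E\|J^U\xi-\tilde J\xi\|=O(h^{-1/2}).
\end{equation}
Always $\|\tilde J\xi\|\le S$ and $\|\tilde Jx\wedge\tilde J\xi\|\le ST$. Applying the second estimate to both $\xi$ and $x$, we get
\begin{equation}\label{eq:jac}
\E\|J^U\xi\|\le S+o(1),\qquad \E\|J^Ux\wedge J^U\xi\|\le ST+o(1).
\end{equation}
Since $\pm F(y)\le B_\pm(F)\|y\|$ and $\E\|\Psi^U(x)\|\le S+o(1)$, we also have
\begin{equation}\label{eq:B}
B^*(\bar F)\le(S+o(1))\,B .
\end{equation}

\emph{Step 2: close pairs.} For $y,y'\in\R_+^h$,
\begin{equation}\label{eq:pairF}
|F(y)-F(y')|\le\|y-y'\|+\|y-y'\|^{2\theta-1}\|y\wedge y'\|^{1-\theta}.
\end{equation}
Indeed, assume $y\ne0$ and $\|y\|\ge\|y'\|$, and let $y''$ be the projection of $y'$ on the ray through $y$. By homogeneity $|F(y)-F(y'')|\le\|y-y''\|\le\|y-y'\|$. The distance $\ell=\|y'-y''\|$ satisfies $\ell\le\|y-y'\|$ and $\ell\|y\|=\|y\wedge y'\|$. Finally $|F(y')-F(y'')|\le\ell^\theta\|y\|^{1-\theta}=\ell^{2\theta-1}(\ell\|y\|)^{1-\theta}$.

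Let $a,b\in Q$ with $0<\delta=|a-b|_*\le h^{-1/4}$. Put $z(\tau)=\Psi^U(a+\tau(b-a)/\delta)$ for $0\le\tau\le\delta$. Then $\|\dot z\|\le\lambda^{n/2}$, and so
\[
\|z(0)\wedge z(\delta)\|\le\int_0^\delta\|z(0)\wedge\dot z\|\,d\tau\le\int_0^\delta\|z\wedge\dot z\|\,d\tau+\lambda^n\delta^2 .
\]
By eq.~\eqref{eq:jac}, $\E\|z(0)-z(\delta)\|\le(S+o(1))\delta$ and $\E\|z(0)\wedge z(\delta)\|\le(ST+o(1))\delta$. The right side of eq.~\eqref{eq:pairF} is a concave nondecreasing function of the distance and the area. Jensen's inequality and $\delta^{1-\theta}=o(1)$ therefore give
\[
|\bar F(a)-\bar F(b)|\le(M+o(1))\,\delta^\theta .
\]

\emph{Step 3: distant pairs.} By eq.~\eqref{eq:noise}, $|\bar F-F\circ\Psi|=O(h^{-\theta/2})$ on $Q$. This is $o(1)\delta^\theta$ whenever $\delta>h^{-1/4}$. Writing $N=H^*(F\circ\Psi)$ and using Step 2, we obtain
\begin{equation}\label{eq:H}
H^*(\bar F)\le\max(M,N)+o(1).
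\end{equation}
If $N\le16M$, then eqs.~\eqref{eq:MS}, \eqref{eq:B} and \eqref{eq:H} give $\Phi^*(\bar F)\le(16K+o(1))B^\eta$, which proves the lemma. Assume from now on that $N>16M$.

\emph{Step 4: a point of large slope.} We claim that there is $x\in Q$ such that $z=\Psi(x)$ has $F(z)\ne0$ and
\begin{equation}\label{eq:N}
N\le12\,\alpha\,\|z\|^{1-\theta}\,\|J(x)\|^\theta,\qquad\text{where }\alpha=|F(\hat z)|
\end{equation}
and $J$ refers to $\Psi$.

Choose $a,b\in Q$ such that $\delta=|a-b|_*$ and $\Delta=|F(\Psi(a))-F(\Psi(b))|$ satisfy $\Delta/\delta^\theta>\max(16M,N/2)$. Now put $z(\tau)=\Psi(a+\tau(b-a)/\delta)$ and $r(\tau)=\|z(\tau)\|$. Let $\tau_0$ maximize $|F(z(\tau))|$ on $[0,\delta]$, and put $r_0=r(\tau_0)$ and $\alpha_0=|F(\hat z(\tau_0))|$. Then $\alpha_0r_0\ge\Delta/2$. Let $I$ be the largest interval containing $\tau_0$ on which $r_0/2\le r\le2r_0$.

On $I$ the unit vector $\hat z$ moves with speed $\omega=\|z\wedge\dot z\|/r^2\le\min(S/r,\,ST/r^2)$. Hence
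\[
\omega^\theta\le(S/r)^{2\theta-1}(ST/r^2)^{1-\theta}=M/r\le2M/r_0 ,
\]
and for $\tau\in I$,
\begin{equation}\label{eq:angle}
|F(\hat z(\tau))-F(\hat z(\tau_0))|\le\frac{2M\delta^\theta}{r_0}\le\frac{\Delta}{8r_0}\le\frac{\alpha_0}4 .
\end{equation}
Some $\tau\in I$ has $\alpha_0|r(\tau)-r_0|\ge\Delta/4$. If $I\ne[0,\delta]$, this holds at an endpoint of $I$ where $|r-r_0|\ge r_0/2$. If $I=[0,\delta]$, then at one of its endpoints eq.~\eqref{eq:angle} gives
\[
\Delta/2\le|F(z(\tau))-F(z(\tau_0))|\le\alpha_0|r(\tau)-r_0|+\Delta/4 .
\]
It follows that $\alpha_0\|J(x)\|\delta\ge\Delta/4$ at some point $x$ of the segment whose parameter lies in $I$. There $\alpha\ge3\alpha_0/4$ and $\|z\|\ge r_0/2$. So $\Delta\le6\alpha\|J(x)\|\delta$ and $\Delta\le6\alpha\|z\|$. The geometric mean of these two bounds, with weights $\theta$ and $1-\theta$, gives eq.~\eqref{eq:N}.

\emph{Step 5: the opposite sign has small amplitude.} Keep $x$, $z$ and $\alpha$ from eq.~\eqref{eq:N}. Replacing $F$ by $-F$ if necessary, assume $F(z)>0$. Let $y\in\R^h_+$ have $F(y)<0$, and put $\alpha'=|F(\hat y)|$ and $\vartheta=\|\hat z\wedge\hat y\|\le1$. The projection of $\hat z$ on the ray through $y$ lies at distance $\vartheta$ from $\hat z$, and $F\le0$ there. Hence $\alpha\le\vartheta^\theta$, and likewise $\alpha'\le\vartheta^\theta$. Also $\min(\alpha,\alpha')\le B$. Since $\eta\le\frac13$,
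\[
\alpha^{1-\eta}(\alpha')^{\eta}\le\max(\alpha,\alpha')^{1-\eta}\min(\alpha,\alpha')^\eta\le\vartheta^{1-2\eta}B^\eta\le(\vartheta B)^\eta .
\]
Raising to the power $1/\eta$ and multiplying by $\|z\|\|y\|$ gives
\[
\alpha^{(1-\eta)/\eta}\,\|z\|\,(-F(y))\le B\,\|z\wedge y\| .
\]
This is trivially true when $F(y)\ge0$, so it holds for all $y\in\R^h_+$. Substitute $y=\Psi^U(c)$ with $c\in Q$, take expectations and use eq.~\eqref{eq:noise}:
\[
\alpha^{(1-\eta)/\eta}\,\|z\|\,B^*(\bar F)\le B\Big(\sup_{c\in Q}\|\Psi(x)\wedge\Psi(c)\|+o(1)\Big).
\]
Combine this with eq.~\eqref{eq:N}, and then use Lemma~\ref{lem:area} with $L=\Lambda$, together with $\|J(x)\|=O(1)$:
\[
N^{1-\eta}B^*(\bar F)^\eta\le12\,B^\eta\,\|J(x)\|^{1-2\eta}\Big(\sup_{c\in Q}\|\Psi(x)\wedge\Psi(c)\|+o(1)\Big)^\eta\le(12K+o(1))B^\eta .
\]
By eqs.~\eqref{eq:H} and \eqref{eq:B}, $H^*(\bar F)^{1-\eta}\le N^{1-\eta}+o(1)$ and $B^*(\bar F)^\eta\le O(1)B^\eta$. Thus $\Phi^*(\bar F)\le(12K+o(1))B^\eta$.
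\end{proof}

The averaged output layer $a\mapsto p\,v\cdot a$ has $\Phi\le2A$. Split the $P-1$ hidden layers of a tail into groups of $n+1$, with at most $n$ left over. The masks of different layers are independent, so the averages can be taken group by group. By Lemma~\ref{lem:block} and eq.~\eqref{eq:one}, each group multiplies $\Phi$ by at most $17\sqrt\lambda\,(\kappa\Lambda)^{n/2}$, and each leftover layer by at most $\sqrt\lambda$. Given $q>\kappa\Lambda$, choose $n$ so that $17\sqrt\lambda\,(\kappa\Lambda)^{n/2}\le q^{(n+1)/2}$. Then for $h\ge h_0$ every tail satisfies
\begin{equation}\label{eq:final}
\Phi(F)\lesssim q^{P/2}.
\end{equation}

For part (b) take $\eta=\frac13$. Then $\kappa=\sqrt[3]4/3$, and we may choose $q<1$. If two points are shattered, eq.~\eqref{eq:two} gives $\Phi(F)\ge B(F)\ge1/\rho$. This contradicts eq.~\eqref{eq:final} for large $P$.

For part (a), suppose that $m>CP^2$ points are shattered. The tail in Lemma~\ref{lem:pair} has $B(F)\ge1/(2\rho)$ and
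\[
\tfrac32\le H(F)\,\rho^{1-\theta}\,\E\|a-b\|^\theta\lesssim H(F)\,m^{-\theta/2}.
\]
So $\Phi(F)\gtrsim m^{(1-2\eta)/2}$, and eq.~\eqref{eq:final} yields
\[
\VC(\F')\lesssim P^2+q^{P/(1-2\eta)}.
\]
If $\Lambda\le3/\sqrt2$, take $\eta=\frac13$, for which $(\kappa\Lambda)^3=4\Lambda^3/27$. If $\Lambda\ge3/\sqrt2$, then $\mu=\mu(\Lambda)\ge\sqrt2$, and we take $\eta=1/(1+\mu^2)\le\frac13$. Here $\eta=\mu^{-1}/\Lambda$ and $1-\eta=\mu/\Lambda$, so
\begin{equation}\label{eq:mu}
\kappa\Lambda=\mu^{1-2\eta}.
\end{equation}
In both cases $(\kappa\Lambda)^{1/(1-2\eta)}=G(\Lambda)>1$. Choosing $q$ close to $\kappa\Lambda$ proves the upper bound. \qed

\subsection*{Proof of Theorem \ref{th:2}: lower bound}

\noindent\textbf{Wires}: A wire of width $j$ and length $k$ consists of a source neuron, $k$ layers of $j$ neurons and a sink neuron, with consecutive layers fully connected. Edges leaving the source have weight $A$, and all others have weight $A/\sqrt j$. All values are nonnegative, so the wire multiplies the value of its source by a random gain $Z\ge0$. This gain is $A^{k+1}j^{-k/2}$ times the number of surviving paths from source to sink.

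Under either kind of mask, edges that leave different neurons are independent. A path therefore survives with probability $p^{k+1}$, and two paths that share $r$ interior neurons both survive with probability at most $p^{2(k+1)-(r+1)}$. Summing over paths and over pairs of paths gives
\[
\E Z=pA\,(pA\sqrt j)^k,\qquad \E Z^2\le\frac1p\Big(1+\frac{1-p}{pj}\Big)^k(\E Z)^2 .
\]
Write $h=j_1+j_2$ with $j_1>j_2\ge1$. Call a wire \emph{strong} if its width is $j_1$ and \emph{weak} if its width is $j_2$. One of each fits side by side. Put
\[
s=pA\sqrt{j_1},\qquad t=pA\sqrt{j_2},\qquad \epsilon=\frac{1-p}{pj_2},
\]
so that $s^2+t^2=\Lambda$. By the Paley--Zygmund inequality, a strong or weak wire of length $k$ satisfies
\begin{equation}\label{eq:pz}
\Pr(Z\ge\E Z/2)\ge p\,e^{-\epsilon k}/4 .
\end{equation}

\medskip\noindent\textbf{The network}: Let $P=k_0+2k+7$ with $k\ge k_0\ge0$, and put
\[
m=\big\lfloor(s/t)^{2(k-k_0)}\big\rfloor,\qquad \Gamma=s^{k_0+k}t^k,\qquad x^i=R(e_0+e_i)/\sqrt2 .
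\]
For a labeling $y$ build the following network. The formulas give the weights; every edge is also subject to its mask, and unlisted weights are zero.
\begin{enumerate}
\item First layer: $Y_1=Ax_0$ and $X_1=Am^{-1/2}\sum_{i:y_i=-1}x_i$, where $x_0,\dots,x_m$ are the input coordinates.
\item Wires of length $k_0$: a strong one from $Y_1$ to $Y_2$, and a weak one from $X_1$ to $X_2$.
\item Copying layer: $Y_3=AY_2$, $Y_3'=AY_2$ and $X_3=AX_2$.
\item Mixing layer: $Y_4=AY_3$ and $X_4=A(X_3+Y_3')/\sqrt2$.
\item Wires of length $k$: a weak one from $Y_4$ to $Y_5$, and a strong one from $X_4$ to $X_5$.
\item Gate: $Y_6=\sigma(A(Y_5-X_5)/\sqrt2)$ and $X_6=AX_5$.
\item Wires of length $k$: a strong one from $Y_6$ to $Y_7$, and a weak one from $X_6$ to $X_7$.
\item Output: $v_1Y_7-v_2X_7$.
\end{enumerate}
There are $P$ hidden layers, each using at most $h$ neurons, and every hidden neuron obeys the max-norm constraint.

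On input $x^i$ the means of $Y_7$ and $X_7$ depend only on the sign of $y_i$. Call them $g_\pm$ and $n_\pm$. We compare the two signs under the same masks: the positive case is the negative case with $X_1$ set to zero. The value $X_7$ is linear in $(X_1,Y_1)$ with nonnegative coefficients, and $Y_7$ is nonincreasing in $X_1$. The routes from $Y_1$ to $X_7$ through $Y_3'$, and from $Y_1$ to $Y_7$ through $Y_3$, each use $k_0+k$ strong and $k$ weak layers. Since $Y_6\le AY_5$, we get
\[
n_-\ge n_+\gtrsim\Gamma,\qquad 0\le g_-\le g_+\lesssim\Gamma .
\]

Let $\mathcal E$ be the event that all six wires have $Z\ge\E Z/2$, that the edge from $Y_3'$ is dropped, and that the edges from $x_0$ and $x_i$ and the remaining edges of items 3, 4 and 6 are kept. The six wires and these other edges leave disjoint sets of neurons, and $Y_3'$ has only one outgoing edge. By independence and eq.~\eqref{eq:pz}, $\Pr(\mathcal E)\gtrsim e^{-2\epsilon P}$. This is where $p<1$ is used.

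On $\mathcal E$ we have $Y_5\gtrsim s^{k_0}t^k$. In the positive case $X_5=0$, while in the negative case $X_5\gtrsim m^{-1/2}t^{k_0}s^k\ge s^{k_0}t^k$. The two values of $Y_6$ differ by $A\min(X_5,Y_5)/\sqrt2\gtrsim s^{k_0}t^k$, with $X_5$ taken from the negative case. So the two values of $Y_7$ differ by $\gtrsim\Gamma$ on $\mathcal E$. By monotonicity off $\mathcal E$,
\[
g_+-g_-\gtrsim\Gamma e^{-2\epsilon P}.
\]
Now choose
\[
pv_1=\frac2{g_+-g_-},\qquad pv_2=\frac{pv_1g_+-1}{n_+}>0 .
\]
Then $f(x^i)=1$ if $y_i=1$, and $f(x^i)\le pv_1g_--pv_2n_+=-1$ if $y_i=-1$. Moreover $v_1,v_2\lesssim e^{2\epsilon P}/\Gamma$.

Take $k=\lfloor\gamma(P-7)\rfloor$ for a fixed $\gamma\in(\frac13,\frac12)$. If
\begin{equation}\label{eq:cond}
s^{1-\gamma}t^\gamma>e^{2\epsilon},
\end{equation}
then $v_1,v_2\to0$ as $P\to\infty$, so the output neuron is eventually admissible. We have then shattered $m\gtrsim(s/t)^{2(3\gamma-1)P}$ points.

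\medskip\noindent\textbf{Choice of parameters}: As $h\to\infty$, we can make $(s,t)$ tend to any pair with $s>t>0$ and $s^2+t^2=\Lambda$, and then $\epsilon\to0$. Choose the limiting pair and a number $\gamma_*$ as follows.
\begin{itemize}
\item If $\Lambda\ge3/\sqrt2$, take $s^2=\mu(\Lambda)$, $t^2=1/\mu(\Lambda)$ and $\gamma_*=\frac12$.
\item If $3/\sqrt[3]4<\Lambda<3/\sqrt2$, take $s^2=2\Lambda/3$ and $t^2=\Lambda/3$. Then $s^2t>1>st$, so $s^{1-\gamma_*}t^{\gamma_*}=1$ for some $\gamma_*\in(\frac13,\frac12)$.
\end{itemize}
In both cases $s^{1-\gamma_*}t^{\gamma_*}=1$ and $s^4t^2=G(\Lambda)$. For each $\gamma<\gamma_*$, eq.~\eqref{eq:cond} holds once $h$ is large. As $\gamma\uparrow\gamma_*$, the rate tends to
\[
(s/t)^{2(3\gamma_*-1)}=(s/t)^{2(3\gamma_*-1)}\big(s^{1-\gamma_*}t^{\gamma_*}\big)^6=s^4t^2=G(\Lambda).
\]
This proves the lower bound. \qed

\subsection*{Proof of Theorem \ref{th:3}}

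\noindent\textbf{Upper bound}: The tail is unmasked, so the case $\lambda<2$ follows from eq.~\eqref{eq:two} as in Theorem~\ref{th:1}. Let $\lambda>2$, $\mu=\mu(\lambda)$, $\eta=1/(1+\mu^2)<\frac12$ and $\theta=(1-2\eta)/(1-\eta)\in(0,1)$. As in eq.~\eqref{eq:mu}, $\kappa\lambda=\mu^{1-2\eta}$.

Suppose that $m>CP^2$ points are shattered, and take $F,a,b$ from Lemma~\ref{lem:pair}. On the ball of radius $\rho$, the function $F$ takes a value at least $1$ and a value at most $-\frac12$. So for every realization of $(a,b)$ with $F(a)\ne F(b)$, Lemma~\ref{lem:steep} applies with some $c$ satisfying $|F(c)|\ge\frac12$ and $\|x\wedge c\|\le\rho^2$. It gives
\[
|F(a)-F(b)|\lesssim\big(\mu^{P/2}\|a-b\|\big)^\theta .
\]
Taking expectations yields $1\lesssim(\mu^P/m)^{\theta/2}$. Hence $\VC(\F_{in})\lesssim P^2+\mu^P\lesssim\mu^P$.

\medskip\noindent\textbf{Lower bound}: Use the preceding construction with unmasked wires, so that $s=A\sqrt{j_1}$, $t=A\sqrt{j_2}$ and $\epsilon=0$. Put $m=\lfloor(s/t)^{2k}\rfloor$ and $\Gamma=(st)^k$. Add one input coordinate and take $x^i=R(e_0+e_{m+1}+e_i)/\sqrt3$. Replace items 1--4 by the single masked layer
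\[
Y_4=Ax_0,\qquad X_4=\frac A{\sqrt2}\Big(x_{m+1}+m^{-1/2}\sum_{i:y_i=-1}x_i\Big).
\]
The depth is $2k+4$. For odd $P$, append a layer that multiplies both channels by $A$.

Let $\mathcal E$ be the event that the edges from $x_0$ and $x_i$ are kept and the edge from $x_{m+1}$ is dropped. It has probability $p^2(1-p)$. As before, $n_-\ge n_+\gtrsim\Gamma$, $g_+\lesssim\Gamma$ and $g_+-g_-\gtrsim\Gamma$. The output weights $v_1=2/(g_+-g_-)$ and $v_2=(v_1g_+-1)/n_+$ give margin $1$, and they tend to zero if $st>1$. In that case $m\gtrsim(s/t)^P$ points are shattered for all large $P$. The condition $st>1$ holds whenever $\lambda/2<s^2<\mu$, and for large $h$ we can take $s^2$ in this range and arbitrarily close to $\mu$. Then $s/t$ is arbitrarily close to $\mu$. \qed

\end{document}
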